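# Only the Likelihood: Converses to the E-M and Ignorability Theorems for Model Selection with Incomplete Data

Claude

*Autonomous unpublished manuscript*

The E-MS algorithm of Jiang, Nguyen and Rao (2015) is meant to carry any complete-data measure of lack-of-fit over to incomplete data. We determine the measures for which it always converges. Suppose that the records are i.i.d. with at least two entries, any of which may be missing, and that the measure is integrable and defined on a class of positive densities containing all positive histograms. Then the E-MS converges for every finite list of candidates and every penalty if and only if the measure is a weighted, penalized negative log-likelihood. No smoothness or additivity is assumed, and the data may be continuous. In the same setting we prove a converse to Rubin's ignorability theorem: up to scale and a term free of the parameter, the negative log-likelihood is the only loss on single records that is Fisher consistent under every missing-at-random mechanism.

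For categorical data, every other smooth, nondegenerate, Fisher consistent loss can lead the E-MS from the true distribution to a false model with probability tending to one. In a regular model this cannot happen if the conditional probability of an incomplete record stays below $2\sqrt e/(1+\sqrt e)$, where $e$ is the complete-data efficiency of the loss. This threshold is sharp. Finally, when the conditional probability of a complete record is bounded away from zero, we give a bounded, non-likelihood criterion, built from pairs of records, that selects consistently among finitely many compact models without modeling the mechanism.

*Key Words.* consistency, convergence, E-M algorithm, ignorability, M-estimation, missing at random, model selection, proper scoring rule

## 1 Introduction

Two theorems underlie most analyses of incomplete data. Rubin (1976) showed that likelihood inference may ignore the missing data mechanism (MDM) when the data are missing at random (MAR). Dempster *et al.* (1977) showed that the observed-data likelihood can be increased by repeatedly maximizing a conditional expectation of the complete-data log-likelihood. Both theorems concern the likelihood. Model selection, however, often relies on other measures of lack-of-fit, such as sums of squares, pseudo-likelihoods, robust divergences and kernel distances.

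Jiang, Nguyen and Rao (2015; hereafter JNR) proposed the E-MS algorithm as a way of using any such measure $Q$ with incomplete data. It takes the conditional expectation of $Q$ under the current model, selects a new model, and repeats. Friedman (1997) had given a penalized-likelihood version for Bayesian networks, and Xu *et al.* (2021) allowed an inexact selection step. JNR prove convergence and consistency for a general $Q$ under several conditions. The one that drives the iteration, their A3, asks for an observed-data version of $Q$ that obeys the E-M inequality. They leave open which measures satisfy A3, and whether A3 is needed.

E-steps have been combined with estimating equations by Heyde and Morton (1996) and Elashoff and Ryan (2004), and the censored least squares iteration of Buckley and James (1979) is known to oscillate on some data sets. On the side of ignorability, Lu and Copas (2004), Jaeger (2005) and Morikawa *et al.* (2026) keep the likelihood and ask which mechanisms can be ignored. Less is known when the criterion is allowed to vary. Frahm *et al.* (2020) and Näf *et al.* (2024) point out that M-estimators can be inconsistent under MAR. Chérief-Abdellatif and Näf (2025) construct a kernel M-estimator that is consistent when the data are missing completely at random (MCAR), and bound its bias otherwise. For right censoring, Dawid and Musio (2014, sec. 3.5) exhibit a large family of valid non-likelihood scores. These results leave room for a better-designed criterion that works under every MAR mechanism.

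The following example shows that the choice of $Q$ matters even in a textbook problem.

*Example 1.* Let $(Y_{i1},Y_{i2})$, $1\le i\le n$, be i.i.d. normal with means $\mu_1,\mu_2$, variances $1$ and $2\kappa^2-1$, and covariance $-\kappa$, where $\kappa>1$ is known. The second entry is MCAR with probability $\epsilon<1$. The true model is $M_0:\mu_1=\mu_2$, and its competitor $M_1$ is unrestricted. Take $Q=\sum_{i,j}(y_{ij}-\mu_j)^2$ with a penalty of $\log n$ per parameter. With complete data this criterion is consistent.

The E-step amounts to replacing each missing $y_{i2}$ by $\mu_2-\kappa(y_{i1}-\mu_1)$. Let $D_t$ be the second column mean minus the first after the $t$th E-step. The selection step prefers $M_1$ when $nD_t^2/2>\log n$. The fitted means are $(\bar y_1,\bar y_1+D_t)$ under $M_1$, and both equal $\bar y_1+D_t/2$ under $M_0$. Hence
$$
D_{t+1}=\begin{cases}Z+\hat\epsilon D_t&\text{if } M_1 \text{ is selected},\\ Z+\hat\epsilon(1+\kappa)D_t/2&\text{if } M_0 \text{ is selected},\end{cases}
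$$
where $\hat\epsilon$ is the fraction of incomplete records and $Z=O_{\rm P}(n^{-1/2})$ does not depend on $t$.

Suppose that $\epsilon>2/(1+\kappa)$. Then the following holds with probability tending to one (w.p.$\to1$). The algorithm cannot stay in $M_1$, because $D_t$ would tend to $Z/(1-\hat\epsilon)$, where $M_0$ is preferred. It can stay in $M_0$ only by landing exactly on the fixed point of an expanding map, which happens for at most countably many initial values of $D_t$. From all other initial values, the E-MS switches between the two models infinitely often.

## 2 Outline of the main results

We show that such failures occur for every measure other than the likelihood, once the class of candidates is rich enough. Theorem 1 proves that A3 is necessary as well as sufficient for convergence in all finite problems, and that it forces $Q$ to be a weighted, penalized negative log-likelihood. Two candidates and one missing entry already suffice to force this. For categorical data, Theorem 2 gives the corresponding result for consistency, and Theorem 3 finds how much missingness an inefficient measure is guaranteed to tolerate.

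One might hope to avoid the problem by dropping the iteration and designing an observed-data loss directly. Theorem 4 rules this out. It implies that no loss on single records, free of the MDM, can identify a mean or a regression coefficient nonparametrically under all MAR mechanisms, unless its argument determines the entire joint distribution. Theorem 5 then provides a way around this restriction, using a criterion that is not a sum over records.

The logarithmic score has been characterized before, by locality (Bernardo 1979) and by invariance under sufficient statistics (Jiao *et al.* 2014). We assume neither property. Our argument turns the absence of oscillation into a monotonicity inequality for each missing entry, and then compares the inequalities for different entries. It is related in spirit to the theorems of Gorman (1968) on overlapping separable sets and of Roberts (1979) on affine maximizers. All proofs are in the Supplementary Material at the end of the paper.

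## 3 The E-MS with a general measure of lack-of-fit

A record is a vector $X=(X_1,\dots,X_d)$, where $d\ge2$. The entry $X_j$ takes values in a countably generated probability space $(\mathcal X_j,\mu_j)$ that has a set of measure strictly between $0$ and $1$. An entry may itself be a block of variables. Densities are taken with respect to $\mu=\mu_1\times\cdots\times\mu_d$. The complete data $Y=(Y_1,\dots,Y_n)$ are i.i.d. records, and $y_{\rm o}$ is the observed part.

As in JNR, a *candidate* $\psi=(M,\theta)$ is a model together with its parameters. It specifies a density $f_\psi$ for one record, and different candidates may share a density. Let $\Psi$ be the set of candidates for which $Q(\psi,y)$ is defined. Given a list of candidates and a penalty $p(M)$, the E-MS takes $\psi^{(t+1)}$ to minimize
$$
{\rm E}\{Q(\psi,Y)\mid y_{\rm o},\psi^{(t)}\}+p(M)
$$
over the list, keeping the current candidate in case of a tie. Condition A3 of JNR asks for a function $Q_{\rm o}$ such that, for all $\psi,\psi'$,
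$$
{\rm E}\{Q(\psi',Y)-Q(\psi,Y)\mid y_{\rm o},\psi\}\ \ge\ Q_{\rm o}(\psi',y_{\rm o})-Q_{\rm o}(\psi,y_{\rm o}).\tag{1}
$$

A *grid* is a product of finite partitions of the $\mathcal X_j$, each into at least two sets of positive measure. A *histogram* is a positive density that is constant on the cells of some grid. We assume the following.

*B1.* Each $f_\psi$ is strictly positive, and every histogram equals $f_\psi$ for some $\psi\in\Psi$.

*B2.* For all $\psi,\psi'\in\Psi$, the functions $\log f_\psi$ and $Q(\psi,\cdot)$ are integrable under $\psi'$.

For categorical data, these conditions say only that $Q$ is defined and finite for every positive table of probabilities. For real entries one may take each $\mu_j$ to be standard normal, and $\Psi$ may then also contain the nonsingular normal distributions.

## 4 Convergence and consistency of E-MS

### 4.1 Convergence

A *finite problem* consists of finitely many members of $\Psi$, each regarded as a model without free parameters, and a real penalty for each.

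**Theorem 1.** Fix $n\ge1$ and assume *B1* and *B2*. The following are equivalent.

(i) For every finite problem, pattern of missing entries and initial candidate, the E-MS sequence is eventually constant for almost every $y_{\rm o}$.

(ii) Statement (i) holds for problems with two candidates and patterns with exactly one missing entry.

(iii) For every pattern there is a function $Q_{\rm o}$ such that, for each pair $\psi,\psi'$, (1) holds almost everywhere.

(iv) There are constants $\lambda_i\ge0$ and functions $b,c$ such that, for each $\psi$ and almost every $y$,
$$
Q(\psi,y)=-\sum_{i=1}^n\lambda_i\log f_\psi(y_i)+b(y)+c(\psi).\tag{2}
$$

*Note.* The term $b$ has no effect on the algorithm, and $c$ acts as a penalty. If $Q$ is symmetric in the records, the $\lambda_i$ are equal. The theorem does not assume that $Q$ is a sum over records, so it also covers minimum distance criteria. It does not conflict with the worked examples of JNR, whose measures come from the likelihood.

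The failure persists in large samples, with ordinary penalties and arbitrarily little missingness. Call a loss $q$ *Fisher consistent* if ${\rm E}_\psi q(\psi,X)\le{\rm E}_\psi q(\psi',X)$ for all $\psi,\psi'$.

**Corollary 1.** Assume *B1* and *B2*. Let $Q=\sum_iq(\psi,y_i)$, where $q$ is Fisher consistent and is not of the form (2) with $n=1$. For every $0<\epsilon<1$ there are two candidates, a true density that is a mixture of theirs, and a MAR mechanism with ${\rm P}(\text{incomplete}\mid X)\le\epsilon$, such that the following holds. For any penalties of order $o(n)$, w.p.$\to1$, the E-MS alternates between the two candidates forever, from either start.

### 4.2 Consistency

We now put a true model on the list. This subsection concerns categorical data.

*B3.* Each $\mathcal X_j$ is finite, and $Q=\sum_iq(P,y_i)$, where $P$ ranges over the positive probability vectors. The loss $q$ is Fisher consistent and twice continuously differentiable in $P$. For every $P$ and every $v\ne0$ whose components sum to zero,
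$$
G_P(v,v)\equiv\frac{d^2}{dt^2}{\rm E}_P\,q(P+tv,X)\Big|_{t=0}>0 .
$$

The logarithmic score, the Brier score and the pseudo-likelihood all satisfy *B3*. A model is now a compact set of positive probability vectors. It is *true* if it contains the true vector $P^*$, and *false* otherwise. A *selection problem* consists of $P^*$, finitely many models of which at least one is true, penalties $p_n(M)=o(n)$, and a MAR mechanism with ${\rm P}(\text{complete}\mid X=x)>0$ for all $x$.

**Theorem 2.** Assume *B3*.

(a) If $q(P,x)=-\lambda\log P(x)+b(x)$, then in every selection problem, w.p.$\to1$, the E-MS started at $P^*$ never visits a false model.

(b) For any other $q$, there is a selection problem with three models in which, whatever the $o(n)$ penalties, w.p.$\to1$, the E-MS started at $P^*$ stops at a false model after finitely many steps. On the same event, so does the E-MS from every other starting value, with at most one exception.

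Part (b) may need many incomplete records when $q$ is close to the logarithmic score. To quantify this, suppose that a true model $M_{\rm opt}$ coincides near $P^*$ with a $C^2$ submanifold $\{P_\theta\}$ of positive dimension, where $P_0=P^*$. Let $I$ be its complete-data Fisher information, and let $V$ be the asymptotic covariance matrix of the complete-data minimum-$Q$ estimator of $\theta$. The *efficiency* $e\in(0,1]$ is the largest number such that $eV\le I^{-1}$.

**Theorem 3.** Assume *B3*. Consider selection problems with such a model $M_{\rm opt}$, in which $p_n(M)-p_n(M_{\rm opt})\to\infty$ for every other true $M$, and ${\rm P}(\text{incomplete}\mid X)\le\epsilon$. Put
$$
\epsilon^*=\frac{2\sqrt e}{1+\sqrt e}.
$$

(a) Suppose that $\epsilon<\epsilon^*$ and the starting value is $P^*+O_{\rm P}(n^{-1/2})$. Then, w.p.$\to1$, the E-MS selects $M_{\rm opt}$ at every step and converges. Its limit is $P^*+O_{\rm P}(n^{-1/2})$.

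(b) For every $0<e<1$ and $\epsilon^*<\epsilon<1$, there are a loss and a problem of this kind, with efficiency $e$, in which the E-MS started at $P^*$ stops at a false model w.p.$\to1$.

*Note.* Locally, the E-step is a contraction in the Fisher metric, while the selection step is a projection in the metric $G$. Their composition need not contract. A similar mismatch makes off-policy temporal-difference learning diverge (Tsitsiklis and Van Roy 1997). The threshold also appears in Example 1. There the information per record under $M_0$ is $2\kappa/(\kappa-1)$, and the average of the two entries has variance $\kappa(\kappa-1)/2$. Thus $e=\kappa^{-2}$ and $\epsilon^*=2/(1+\kappa)$.

## 5 Missing data mechanism

JNR regard an unknown MDM, which the analyst prefers not to model, as the most common case in practice. We now ask which criteria are valid in that case, however they are computed.

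A pattern $r\subset\{1,\dots,d\}$ lists the observed entries of a record, and $f_\psi(x_r)$ is their marginal density. The MDM is MAR if the probability of the pattern $r$, given $X=x$, is a function $\pi_r(x_r)$. Let $\mathcal R$ be a family of patterns containing the complete pattern and the $d$ patterns with one missing entry. Let $L(\psi,x_r)$, $r\in\mathcal R$, be any loss for an observed record. It may depend on the pattern in any way.

Fix $0<\epsilon<1$. An *elementary mechanism* is given by an incomplete pattern $r\in\mathcal R$ and a measurable set $B$, possibly empty. If $x_r\in B$, the record is reduced to $x_r$ with probability $\epsilon$. In all other cases it is left complete. Such a mechanism is MAR.

**Theorem 4.** Assume *B1*, and *B2* with $L$ in place of $Q$. Suppose that the observed record $X_{\rm o}$ satisfies
$$
{\rm E}_\psi L(\psi,X_{\rm o})\le{\rm E}_\psi L(\psi',X_{\rm o})\quad\text{for all }\psi,\psi'\tag{3}
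$$
under every elementary mechanism. Then there are a constant $\lambda\ge0$ and functions $b_r$ such that, for each $\psi$ and $r\in\mathcal R$,
$$
L(\psi,x_r)=-\lambda\log f_\psi(x_r)+b_r(x_r)\quad\text{almost everywhere}.
$$
Conversely, a loss of this form satisfies (3) under every MAR mechanism with patterns in $\mathcal R$.

The last sentence is the classical direction, due to Rubin. The first part requires neither continuity in $\psi$ nor uniqueness of the minimizer, so it applies to losses for arbitrary parameters.

**Corollary 2.** Let $\Gamma$ be any parameter, of finite or infinite dimension, on a class of densities satisfying *B1*. Let $L(\gamma,x_r)$ be a loss such that $L\{\Gamma(f),\cdot\}$ satisfies *B2*. Suppose that $\Gamma(f)$ minimizes the expected loss under every $f$ and every elementary mechanism. If $\Gamma$ is not one-to-one, then all values of $\Gamma$ have the same loss almost everywhere.

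Indeed, Theorem 4 applies with $\psi=f$, and two different densities with the same value of $\Gamma$ force $\lambda=0$. Adding nuisance parameters to $\Gamma$ therefore does not help until they determine $f$.

*Note.* It matters that the patterns are not nested. Suppose that $d=2$ and only $X_2$ can be missing. Apply any proper score to the marginal distribution of $X_1$ and, when $X_2$ is observed, add any proper score for its conditional distribution. This loss satisfies (3), because the MDM only reweights the values of $X_1$ in the second term. The survival scores of Dawid and Musio (2014) have this sequential form.

## 6 Imputation under the candidate model

JNR observe that the criteria of Ibrahim *et al.* (2008) can favor a wrong model, because each candidate is scored on its own imputations. This "double-dipping" becomes valid if the score is replaced by a *distance* between the imputed data and the candidate. Checking a model against completed data is a familiar diagnostic (Gelman *et al.* 2005). The next theorem bounds how much of the misfit the imputation can hide.

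Draw a record from the true density $f^*$, delete entries by the MDM, and redraw them from their conditional distribution under $f$. Let $Tf$ be the density of the result. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$.

**Theorem 5.** Let $f^*$ be any density and $f$ any positive density. If the MDM is MAR with ${\rm P}(\text{complete}\mid X)\ge\delta>0$, then
$$
\frac{\delta}{\sqrt6}\,H(f^*,f)\ \le\ H(Tf,f)\ \le\ H(f^*,f).
$$

The analogous bound for the chi-square distance is the known invertibility of the information operator (Robins *et al.* 1994). Theorem 5 needs no condition on $f^*/f$, and its constant does not depend on $d$.

For example, take any complete-data test of $f^*=f$ that has size $\alpha$ and power at least $\beta$ whenever $H(f^*,f)\ge\eta$. Apply it after one imputation under $f$. It still has size $\alpha$, and it has power at least $\beta$ whenever $H(f^*,f)\ge\sqrt6\,\eta/\delta$.

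For model selection, let $\Phi$ be a measurable map from records into the unit ball of a separable Hilbert space, such that $f\mapsto\int\Phi f\,d\mu$ is one-to-one. The feature map of a Gaussian kernel is an example (Sriperumbudur *et al.* 2010). Define
$$
\xi(\psi,x_{\rm o})={\rm E}_\psi\{\Phi(X)\mid x_{\rm o}\}-{\rm E}_\psi\Phi(X),\qquad D_n(\psi)=\Big\|\frac1n\sum_{i=1}^n\xi(\psi,y_{i,\rm o})\Big\|.
$$

**Corollary 3.** Let the MDM be as in Theorem 5. Consider finitely many models of positive densities with compact metric parameter spaces, on each of which $\xi(\cdot,x_{\rm o})$ is continuous for every $x_{\rm o}$. Suppose that $M_{\rm opt}$ is true, that $p_n(M)=o(n)$, and that $p_n(M)-p_n(M_{\rm opt})\to\infty$ for every other true $M$. Then minimizing $nD_n^2(M,\theta)+p_n(M)$ selects $M_{\rm opt}$ w.p.$\to1$.

*Note.* Replacing a fraction $\eta$ of the records arbitrarily changes $D_n$ by at most $2\eta$. Also, for independent records, the bounded loss $\langle\xi(\psi,X_{\rm o}),\xi(\psi,X_{\rm o}')\rangle$ has a nonnegative expectation that vanishes exactly when $f_\psi=f^*$. Thus the uniqueness in Theorem 4 fails as soon as a loss may use two records.

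## 7 Discussion

Under *B1* and *B2*, guaranteed convergence of the E-M iteration and ignorability of MAR mechanisms each characterize the likelihood. An analyst who prefers another criterion can model the MDM, or use a criterion such as that of Section 6. For categorical data, a third option is to start the E-MS at a good estimate and check the condition of Theorem 3.

Theorems 1 and 4 concern criteria that must work over a rich class of distributions. They do not exclude other criteria within a particular parametric family, or estimating equations that do not arise from minimizing a loss. Condition *B1* also leaves out criteria that need a differentiable density, such as score matching. Theorems 2 and 3 are proved only for categorical data, and we have not treated the E-MS with the adaptive fence. Finally, the bound of Theorem 5 is weak when complete records are rare, as they are in the barley data of JNR. It would be useful to have a version that requires only small sets of entries to be observed together.

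## Supplementary Material

### A.1 Two lemmas

Let $\mathcal S$ be a product of $d\ge2$ finite sets, each with at least two points. A *line* is a subset obtained by fixing all coordinates but one. Write $J(f,g)=\int(f-g)\log(f/g)$ for the sum of the two Kullback-Leibler (KL) divergences.

**Lemma 1.** Let $(P_\psi,u_\psi)$ be a family of pairs in which $u_\psi\in\mathbb R^{\mathcal S}$ and $P_\psi$ ranges over all positive probability vectors on $\mathcal S$, possibly with repetition. Suppose that, for every line $A$ and all $\psi,\psi'$,
$$
\sum_{x\in A}\{P_\psi(x|A)-P_{\psi'}(x|A)\}\{u_\psi(x)-u_{\psi'}(x)\}\ge0.\tag{A.1}
$$
Then $u_\psi(x)=\lambda\log P_\psi(x)+\beta(x)+c(\psi)$ for some $\lambda\ge0$ and functions $\beta,c$.

*Proof. Step 1.* We use the theorem of Zarantonello (1973) that a monotone set-valued map from $\mathbb R^m$ to $\mathbb R^m$ has more than one value only on a Lebesgue null set. By (A.1), the map sending $P_\psi(\cdot|A)$ to the centered restriction of $u_\psi$ to $A$ is monotone.

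For $\ell\in\mathbb R^{\mathcal S}$ let $P^\ell\propto e^\ell$. Call $\ell$ regular if, for every line $A$, this map has a single value at $P^\ell(\cdot|A)$. Since $\ell\mapsto P^\ell(\cdot|A)$ is a smooth submersion, almost every $\ell$ is regular. We can therefore choose $\ell_0$ so that $\ell_0+a$ is regular for all $a\in\mathbb Q^{\mathcal S}$. For each such $a$, choose $\psi$ with $P_\psi=P^{\ell_0+a}$, and write $u^a=u_\psi$. Regularity gives:

(∗) If $a-a'$ is constant on a line, then so is $u^a-u^{a'}$.

*Step 2.* Fix $z\in\mathcal S$. The lines that avoid $z$ connect $\mathcal S\setminus\{z\}$. To see this, let $x_j\ne z_j$. Keeping coordinate $j$ fixed, we can move from $x$ to a point that differs from $z$ in every coordinate. Any two such points can be joined by changing one coordinate at a time, and the lines used avoid $z$ because $d\ge2$.

Let $1_z$ be the indicator of $z$, and let $t\in\mathbb Q$. By (∗), the increment $u^{a+t1_z}-u^a$ is constant on $\mathcal S\setminus\{z\}$. So it equals $\alpha_z(t,a)1_z$ plus a constant. If $a-a'$ is constant on some line through $z$, two applications of (∗) give $\alpha_z(t,a)=\alpha_z(t,a')$.

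Now let $a,a'$ be arbitrary, and take two lines $A,B$ that meet only at $z$. There is an $a''$ that equals $a$ on $A$ and equals $a'+a(z)-a'(z)$ on $B$. Hence $\alpha_z(t,a)=\alpha_z(t,a'')=\alpha_z(t,a')$. Thus $\alpha_z$ depends only on $t$. It is additive in $t$, so $\alpha_z(t)=\lambda_zt$.

It follows that $u^a=u^0+\sum_z\lambda_za(z)1_z$ up to a constant. Taking $a\equiv1$ and $a'\equiv0$ in (∗) shows that $\lambda_z$ is constant on lines, hence constant. So $u^a=\lambda\log P^{\ell_0+a}+\beta$ up to a constant, and (A.1) gives $\lambda\ge0$.

*Step 3.* For any $\psi$, put $w=u_\psi-\lambda\log P_\psi-\beta$ and $f=P_\psi(\cdot|A)$. By (A.1),
$$
\sum_A(f-g)w+\lambda J(f,g)\ge0
$$
for all $g=P^{\ell_0+a}(\cdot|A)$. These $g$ are dense, so the inequality holds for all positive probability vectors $g$ on $A$. Since $J(f,g)=O(|f-g|^2)$ as $g\to f$, the function $w$ is constant on $A$. This holds for every line, so $w$ is constant. ∎

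**Lemma 2.** Let $\nu$ be a probability measure on a $\sigma$-field generated by a countable field. Let $\mathcal G$ be the countable set of densities obtained by normalizing the simple functions of that field with positive rational values. Let $f>0$ be a density, and let $\log f$ and $w$ be integrable with respect to $(1+f)\,d\nu$. Then $\inf_{g\in\mathcal G}J(f,g)=0$. If, for some $\lambda\ge0$, $\int(f-g)w\,d\nu\le\lambda J(f,g)$ for all $g\in\mathcal G$, then $w$ is constant almost everywhere.

*Proof.* Let $|v|\le1/2$ and $\int vf\,d\nu=0$, and put $\tilde f=f(1+v)$. Truncate $\tilde f$ to $[1/N,N]$ and normalize, obtaining $f_N$. Then $f_N\to\tilde f$. For large $N$ we have $f_N\le3(1+f)$ and $|\log f_N|\le|\log f|+2$. Dominated convergence gives $\int f_Nw\to\int\tilde fw$ and $J(f,f_N)\to J(f,\tilde f)$.

Each $f_N$ is an almost everywhere limit of members of $\mathcal G$ that are uniformly bounded above and away from zero. By dominated convergence again, the same two limits are attained along a sequence in $\mathcal G$. Taking $v=0$ proves the first claim.

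For the second claim, replace $v$ by $tv$, where $|t|\le1$. We obtain
$$
-t\int vwf\,d\nu\le\lambda\int tv\log(1+tv)f\,d\nu=O(t^2).
$$
So $\int vwf\,d\nu=0$ for every such $v$, and $w$ is constant. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

If (iv) holds, take $Q_{\rm o}=-\sum_i\lambda_i\log f_\psi(y_{i,\rm o})+c(\psi)$. The left side of (1) minus the right side is then a sum of conditional KL divergences with weights $\lambda_i$, so (iii) holds. Under (iii), every change of candidate strictly lowers $Q_{\rm o}+p$, which gives (i). Clearly (i) implies (ii). It remains to derive (iv) from (ii).

*Step 1: monotonicity.* Let one entry $y_{ij}$ be missing. For two candidates $\psi_0,\psi_1$, put
$$
a_k(y_{\rm o})={\rm E}\{Q(\psi_1,Y)-Q(\psi_0,Y)\mid y_{\rm o},\psi_k\},\quad k=0,1.
$$
We claim that
$$
a_1\le a_0\quad\text{almost everywhere}.\tag{A.2}
$$
Otherwise there is a rational $t$ with $a_0<t<a_1$ on a set of positive measure. Give $\psi_0$ the penalty $t$ and $\psi_1$ the penalty $0$. On that set, the E-MS moves from $\psi_0$ to $\psi_1$ and from $\psi_1$ to $\psi_0$, contrary to (ii).

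*Step 2: one grid.* Fix $\psi^\circ$ with $f_{\psi^\circ}\equiv1$, and put $b=Q(\psi^\circ,\cdot)$. Fix a grid with set of cells $\mathcal S$. Let $\Psi_{\mathcal S}$ consist of the candidates whose densities are constant on its cells, and let $P_\psi$ be the vector of cell probabilities. For $\psi\in\Psi_{\mathcal S}$ and $s=(s_1,\dots,s_n)\in\mathcal S^n$, let $u_\psi(s)$ be the $\mu^n$-average of $b-Q(\psi,\cdot)$ over $s_1\times\cdots\times s_n$.

Under these candidates, the conditional density of $y_{ij}$ depends on the data only through their cells. Averaging (A.2) over a cell of the observed entries therefore gives (A.1) for $s_i\mapsto u_\psi(s)$, with the other components $s_{-i}$ fixed. Lemma 1 and $u_{\psi^\circ}=0$ yield
$$
u_\psi(s)=\lambda_i(s_{-i})\log f_\psi(s_i)+c_i(\psi,s_{-i}),\qquad\lambda_i(s_{-i})\ge0.\tag{A.3}
$$

Let $k\ne i$, and let $z,z'$ be two values of $s_k$. Since $|\mathcal S|\ge4$, there is a nonconstant histogram $f_\psi$ with $f_\psi(z)=f_\psi(z')$. By (A.3) for the index $k$, changing $s_k$ from $z$ to $z'$ does not change $u_\psi$. By (A.3) for the index $i$, it then does not change $\lambda_i(s_{-i})$. So each $\lambda_i$ is a constant, and
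$$
w_\psi(y)=Q(\psi,y)-b(y)+\sum_i\lambda_i\log f_\psi(y_i)
$$
has the same average over all cells of $\mathcal S^n$.

*Step 3: all histograms.* Apply Step 2 to a finer grid, and average over the cells of the coarser one. Using a nonconstant histogram on the coarser grid, we see that both grids give the same $\lambda_i$. Any two grids have a common refinement up to null sets, so the $\lambda_i$ do not depend on the grid. If $f_\psi$ is a histogram, $w_\psi$ therefore has the same average over all measurable rectangles of positive measure. Hence it is constant almost everywhere.

*Step 4: all candidates.* Fix any $\psi$ and an entry $(i,j)$. Take $\mathcal G$ from Lemma 2 for $(\mathcal X_j,\mu_j)$. Each $g\in\mathcal G$ defines a histogram $x\mapsto g(x_j)$. Apply (A.2) with $\psi_1=\psi$ and with $\psi_0$ a candidate having this density, and use Step 3. For almost every value of the other entries, and all $g\in\mathcal G$ simultaneously,
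$$
\int(f-g)w_\psi\,d\mu_j\le\lambda_iJ(f,g),
$$
where $f$ is the conditional density of $y_{ij}$ under $\psi$. By *B2* and Fubini's theorem, Lemma 2 applies for almost every value of the other entries. So $w_\psi$ is almost everywhere free of $y_{ij}$. This holds for every $(i,j)$, and so $w_\psi$ is almost everywhere a constant $c(\psi)$. ∎

*Proof of Corollary 1.* Steps 2–4 with $n=1$ show that (A.2) fails for $q$, for some $\psi_0,\psi_1$ and some entry $j$. Choose a set $B$ of values of $x_{-j}$, of positive measure, on which $a_0,a_1$ are bounded and $a_0<a_1$. Delete $x_j$ with probability $\epsilon1_B$. Put $\Delta=q(\psi_1,\cdot)-q(\psi_0,\cdot)$ and
$$
g_k(t)=\int\{(1-\epsilon1_B)\Delta+\epsilon1_Ba_k\}\{(1-t)f_{\psi_0}+tf_{\psi_1}\}\,d\mu .
$$
Then $g_0<g_1$ on $[0,1]$. Fisher consistency gives $g_0(0)={\rm E}_{\psi_0}\Delta\ge0$ and $g_1(1)={\rm E}_{\psi_1}\Delta\le0$. So $g_0+g_1$ vanishes at some $t\in(0,1)$, and there $g_0(t)<0<g_1(t)$.

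Take that mixture as the true density. When the current candidate is $\psi_k$, the criterion of $\psi_1$ minus that of $\psi_0$ is $ng_k(t)+o_{\rm P}(n)$. The algorithm therefore alternates w.p.$\to1$. ∎

### A.3 Proof of Theorem 2

Identify an observed record with the set $A$ of complete records compatible with it. Let $m_n(A)$ be its sample frequency. Under MAR, $m_n(A)\to m(A)=\pi_AP^*(A)$, where $\sum_{A\ni x}\pi_A=1$ for every $x$. The E-step at $P$ assigns to the candidate $P'$ the value $n\langle W_n(P),q(P')\rangle$, where
$$
W_n(P)=\sum_Am_n(A)P(\cdot|A)
$$
and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product.

Write $\dot q_P[v]$ for the derivative of $q(P,\cdot)$ in the direction $v$. Fisher consistency gives $\langle P,\dot q_P[v]\rangle=0$. Differentiating this in the direction $u$ gives
$$
G_P(u,v)=-\langle u,\dot q_P[v]\rangle.\tag{A.4}
$$

*(a)* By *B3*, $\lambda>0$. By (1), every iterate $P$ satisfies $\sum_Am_n(A)\log\{P^*(A)/P(A)\}\le o(1)$, where the bound depends only on the penalties. On each model, the left side converges uniformly to the KL divergence between the observed-data distributions. This divergence vanishes only at $P=P^*$, because every value can be completely observed. By compactness it is bounded away from zero on the false models, which proves (a).

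*(b) Step 1: an unstable direction.* If (A.1) held for $u=-q$, Lemma 1 would give $q=-\lambda\log P+b+c(P)$, and $\langle P,\dot q_P[v]\rangle=0$ would make $c$ constant. So there are $P',P''$ and a line $A$ such that $\langle\Delta,q(P'')-q(P')\rangle>0$, where $\Delta=P''(\cdot|A)-P'(\cdot|A)$. Put $v_0=P''-P'$. By the mean value theorem, $\langle\Delta,\dot q_{P^*}[v_0]\rangle>0$ at some $P^*$ between $P'$ and $P''$.

Write $G=G_{P^*}$, and define the idempotent linear map
$$
Fv=P^*(A)\frac{d}{dt}(P^*+tv)(\cdot|A)\Big|_{t=0}=1_Av-v(A)P^*(\cdot|A).
$$
We have $Fv_0=P'(A)P''(A)\Delta/P^*(A)$, so (A.4) gives $G(Fv_0,v_0)<0$. Put $v_1=Fv_0$ and $v_2=v_0-v_1$. Then $G(v_1,v_2)<0$. For $v=v_1+tv_2$ with $t>0$ small,
$$
G(Fv,v)-G(v,v)=-tG(v_1,v_2)-t^2G(v_2,v_2)>0.
$$
We can therefore choose $\epsilon<1$ such that
$$
\epsilon\,G(Fv,v)>G(v,v).\tag{A.5}
$$

*Step 2: the problem.* A record in $A$ is reported as $A$ with probability $\epsilon$, and all other records are complete. Put $P_\theta=P^*+\theta v$ and
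$$
\rho_n(\theta',\theta)=\frac{\partial}{\partial\theta'}\langle W_n(P_\theta),q(P_{\theta'})\rangle .
$$
The two partial derivatives of $\rho_n$ converge uniformly near the origin. By (A.4), their limits at the origin are $G(v,v)$ and $-\epsilon G(Fv,v)$. By (A.5), there are $0<\alpha<\beta$ and $\eta>0$ such that, w.p.$\to1$,
$$
0<\partial_1\rho_n\le\alpha,\qquad\partial_2\rho_n\le-\beta\qquad\text{on }[-\eta,\eta]^2.\tag{A.6}
$$
Choose $\eta_1\in(\alpha\eta/\beta,\eta)$. The three models are the true model $\{P_\theta:|\theta|\le\eta_1\}$ and the false models $\{P_\eta\}$ and $\{P_{-\eta}\}$.

*Step 3: the iteration.* The quantity $\rho_n(0,0)$ is an average of i.i.d. variables with mean zero. Their variance is positive, because $\dot q_{P^*}[v]\ne0$ and every value can be completely observed. So $\rho_n(0,0)\to0$ in probability and, by the central limit theorem, $\rho_n(0,0)\neq0$ w.p.$\to1$.

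For $\eta_1\le\theta\le\eta$ and $|\theta'|\le\eta$, (A.6) gives
$$
\rho_n(\theta',\theta)\le\rho_n(0,0)+\alpha\eta-\beta\eta_1,
$$
which is below a negative constant w.p.$\to1$. From such a $\theta$, the candidate $P_\eta$ beats all others by a margin of order $n$, and so is selected. The case $\theta\le-\eta_1$ is symmetric. Thus, once $|\theta_t|\ge\eta_1$, the algorithm stops at a false model.

Suppose instead that $|\theta_t|<\eta_1$ for all $t$. Then $\rho_n(\theta_{t+1},\theta_t)=0$ for all $t$, and (A.6) gives
$$
|\theta_{t+1}-\theta_t|\ge(\beta/\alpha)|\theta_t-\theta_{t-1}|.
$$
Boundedness forces $\theta_1=\theta_0$, so $\rho_n(\theta_0,\theta_0)=0$. By (A.6), $\rho_n(\theta,\theta)$ is strictly decreasing. It therefore has at most one root, and that root is not $0$. ∎

### A.4 Proof of Theorem 3

*(a) Step 1: linearization.* Put $D(W,P)=\langle W,q(P)-q(W)\rangle$. The function $P\mapsto\langle P,q(P)\rangle$ has gradient $q(P)$ and Hessian $-G_P$. By Taylor's formula, on any compact convex set of positive vectors there are constants $c,C>0$ with
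$$
c|W-P|^2\le D(W,P)\le C|W-P|^2.\tag{A.7}
$$
For $W$ near $P^*$, every minimizer of $D(W,\cdot)$ over $M_{\rm opt}$ is therefore near $P^*$. By the implicit function theorem it is unique and equals $P_{\hat\theta(W)}$, where $\hat\theta$ is continuously differentiable.

Let $\varphi(x)$ be the derivative of $\hat\theta$ at $P^*$ in the direction $1_x-P^*$, and let $s$ be the score at $\theta=0$. Then $V={\rm var}(\varphi)$. Since $\hat\theta(P_\theta)=\theta$, the matrix ${\rm E}(\varphi s')$ is the identity.

The update $\theta\mapsto\hat\theta\{W_n(P_\theta)\}$ is continuously differentiable in $(\theta,m_n)$ and vanishes at $(0,m)$. Its derivative in $\theta$ at that point is
$$
\Lambda={\rm E}\{\varphi\,(\mathcal Fs)'\},\qquad\text{where}\quad\mathcal Fg=\sum_{|A|>1}\pi_A1_A\{g-{\rm E}(g|A)\}.
$$
On complex $L^2(P^*)$, the operator $\mathcal F$ is a nonnegative combination of orthogonal projections. Moreover,
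$$
(\mathcal Fg,g)\le\sum_{|A|>1}\pi_A{\rm E}(1_A|g|^2)\le\epsilon\|g\|^2.
$$
Hence $\|\mathcal Fg\|^2\le\epsilon(g,\mathcal Fg)$.

*Step 2: the spectral radius.* Define $\Pi h=s'{\rm E}(\varphi h)$. Write $h=h_1+h_2$, with $h_1$ in the span of the scores and $h_2$ orthogonal to it. Then $\Pi h_1=h_1$. Also $\varphi=I^{-1}s+\varphi_0$, where $\varphi_0$ is orthogonal to the scores and ${\rm var}(\varphi_0)\le(e^{-1}-1)I^{-1}$. The Cauchy-Schwarz inequality gives $\|\Pi h_2\|\le(e^{-1}-1)^{1/2}\|h_2\|$. Therefore
$$
|(\Pi h,h)|\le\|h_1\|^2+(e^{-1}-1)^{1/2}\|h_1\|\|h_2\|\le\frac{1+e^{-1/2}}2\|h\|^2=\frac{\|h\|^2}{\epsilon^*}.
$$

Let $\Lambda a=\zeta a$, with $a\ne0$ and $\zeta\ne0$. Put $g=s'a$ and $h=\mathcal Fg$. Then $\Pi h=\zeta g\ne0$, so $h\ne0$, and
$$
|\zeta|\,\|h\|^2/\epsilon\le|\zeta|\,(g,h)=|(\Pi h,h)|\le\|h\|^2/\epsilon^*.
$$
The spectral radius of $\Lambda$ is thus at most $\epsilon/\epsilon^*<1$.

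*Step 3: selection.* In a suitable norm, the update is now a uniform contraction on a fixed ball about $0$, whenever $m_n$ is near $m$. Fix $K$, and suppose that $|m_n-m|$ and the initial error are at most $Kn^{-1/2}$. For large $n$, the sequence obtained by always minimizing over $M_{\rm opt}$ converges. It and the corresponding vectors $W_n$ stay within $K'n^{-1/2}$ of $P^*$, for some constant $K'$.

Along this sequence, (A.7) shows that $n\min D(W_n,\cdot)$ is at most $CK'^2$ over $M_{\rm opt}$. It is nonnegative over the other true models, and of order $n$ over the false ones. So, for large $n$, the E-MS selects $M_{\rm opt}$ at every step and coincides with this sequence. Letting $K\to\infty$ proves (a).

*(b)* Take any $P^*$ and any line $A$. Equip the zero-sum vectors with the inner product $(u,v)_*=\sum uv/P^*$. The map $F$ of Section A.3 is then an orthogonal projection. Choose unit vectors $v_1$ in its range and $v_2$ in its kernel. With $\cos2\omega=\sqrt e$, put
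$$
v=v_1\cos\omega+v_2\sin\omega,\qquad\tilde v=(v_1\cos\omega-v_2\sin\omega)/\sqrt e,
$$
so that $(v,\tilde v)_*=1$. The quadratic form $G(u,u)=(u,\tilde v)_*^2+\|u-(u,\tilde v)_*v\|_*^2$ is positive definite, and $G(u,v)=(u,\tilde v)_*$.

The loss $q(P,x)=G(1_x-P,1_x-P)/2$ satisfies *B3* with $G_P=G$. In the model $P^*+\theta v$, we have $I=1$ and $\hat\theta(W)=(W-P^*,\tilde v)_*$. So $V=\|\tilde v\|_*^2=1/e$, and the efficiency is $e$. Finally, $G(v,v)=1$ and $G(Fv,v)=\cos^2\omega/\sqrt e=1/\epsilon^*$. Thus (A.5) holds when $\epsilon>\epsilon^*$, and Steps 2 and 3 of Section A.3 apply. ∎

### A.5 Proof of Theorem 4

For a loss of the stated form, the difference between the two sides of (3) is $\lambda$ times the KL divergence between the observed-data distributions. This proves the last assertion. For the main assertion, fix $\psi^\circ$ with $f_{\psi^\circ}\equiv1$. After subtracting $L(\psi^\circ,\cdot)$, we may assume that $L(\psi^\circ,\cdot)=0$.

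*Step 1: ignorability implies the E-M inequality.* Fix a grid, and use the notation of Section A.2. Fix an incomplete pattern $r\in\mathcal R$ and a grid cell $B$ for the entries in $r$. Let $A\subset\mathcal S$ be the set of cells compatible with $B$. For $\psi\in\Psi_{\mathcal S}$, let $L_\psi(s)$ be the average of the complete-record loss over the cell $s$, and let $L_\psi(A)$ be the average of $L(\psi,x_r)$ over $B$. Put $R_\psi(s)=1_A(s)\{L_\psi(s)-L_\psi(A)\}$. For $m\in(0,\infty)^{\mathcal S}$, define the concave functions
$$
U_0(m)=\min_{\psi\in\Psi_{\mathcal S}}\langle m,L_\psi\rangle,\qquad U_1(m)=\min_{\psi\in\Psi_{\mathcal S}}\langle m,L_\psi-\epsilon R_\psi\rangle .
$$
Apply (3) with no deletion, and with the elementary mechanism $(r,B)$. It shows that both minima are attained at every $\psi$ with $P_\psi\propto m$. So $U=(U_0-U_1)/\epsilon$ equals $\langle m,R_\psi\rangle$ for every such $\psi$.

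Along a segment with direction $v$, both $U_0$ and $U_1$ are absolutely continuous. Wherever they are differentiable, their derivatives are obtained by pairing $v$ with the minimizing vectors. So, almost everywhere on the segment, $U_0$ and $U$ have derivatives $\langle v,L_\psi\rangle$ and $\langle v,R_\psi\rangle$. This has two consequences. First, $U(m)$ depends only on the restriction of $m$ to $A$. Second, $U$ and $U_0$ have equal increments in any direction that is supported on $A$ and sums to zero.

Given $\psi,\psi'$, let $m=P_\psi$. Let $m'$ equal $m$ outside $A$ and $m(A)P_{\psi'}(\cdot|A)$ on $A$. By the second consequence,
$$
U(m')-U(m)=U_0(m')-U_0(m)\le\langle m'-m,L_\psi\rangle=\langle m'-m,R_\psi\rangle,
$$
so $U(m')\le\langle m',R_\psi\rangle$. On $A$, the vector $m'$ agrees with a multiple of $P_{\psi'}$, so the first consequence gives $U(m')=\langle m',R_{\psi'}\rangle$. Combining these, and then interchanging $\psi$ and $\psi'$, we obtain
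$$
{\rm E}_{\psi'}(L_{\psi'}-L_\psi\mid A)\le L_{\psi'}(A)-L_\psi(A)\le{\rm E}_\psi(L_{\psi'}-L_\psi\mid A).\tag{A.8}
$$

*Step 2: histograms.* The patterns with one missing entry give (A.8) for every line. Hence $u_\psi=-L_\psi$ satisfies (A.1). Apply Lemma 1, and refine the grid as in Step 3 of Section A.2. There is a single $\lambda\ge0$ such that, whenever $f_\psi$ is a histogram, $L(\psi,x)=-\lambda\log f_\psi(x)+c(\psi)$ almost everywhere.

By (3) with no deletion, $|c(\psi)-c(\psi')|\le\lambda J(f_\psi,f_{\psi'})$. Divide the segment from $1$ to $f_\psi$ into $N$ equal parts. This gives $|c(\psi)|\le N\cdot O(N^{-2})$, so $c(\psi)=0$.

For any $\psi$ and $r$, put $w_{\psi,r}=L(\psi,x_r)+\lambda\log f_\psi(x_r)$. For $\psi,\psi'\in\Psi_{\mathcal S}$, (A.8) now shows that the averages of $w_{\psi,r}$ and $w_{\psi',r}$ over $B$ differ by at most $\lambda J\{P_\psi(\cdot|A),P_{\psi'}(\cdot|A)\}$. The same subdivision shows that these averages are zero. Refining the grid gives $w_{\psi,r}=0$ almost everywhere whenever $f_\psi$ is a histogram.

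*Step 3: all candidates.* Let $f=f_\psi$ be arbitrary, and let $w$ be $w_{\psi,r}$ for the complete pattern. For any histogram $g$, (3) with no deletion gives
$$
\int fw\,d\mu\le\lambda\,{\rm KL}(f,g),\qquad-\int gw\,d\mu\le\lambda\,{\rm KL}(g,f).\tag{A.9}
$$
Add these inequalities and apply Lemma 2, with a countable generating field of finite unions of rectangles. It follows that $w$ is constant. Then (A.9) gives $|w|\le\lambda\inf_gJ(f,g)=0$.

Finally, let $r$ be incomplete, and use the elementary mechanism in which $B$ is the whole space. Marginalization does not increase KL divergence, so (3) gives (A.9) with $w=\epsilon w_{\psi,r}$. By Jensen's inequality and *B2*, $\log f(x_r)$ is integrable with respect to $(1+f)\,d\mu$. The same argument therefore gives $w_{\psi,r}=0$. ∎

### A.6 Proofs of Theorem 5 and Corollary 3

In the proof of the theorem, all expectations are under $f$. Put $h=f^*/f-1$ and $Kg=\sum_r\pi_r{\rm E}(g\mid X_r)$. The definition of $T$ gives $Tf=f(1+k)$, where $k=Kh$. With $\omega(t)=(\sqrt{1+t}-1)^2$, we have
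$$
H^2(f^*,f)={\rm E}\,\omega(h),\qquad H^2(Tf,f)={\rm E}\,\omega(k).
$$
The function $\omega$ is convex, and $K$ is a Markov operator that preserves expectations. Jensen's inequality gives the upper bound.

For the lower bound, note that $K-\delta$ has the same form as $K$, with nonnegative weights summing to $1-\delta$. So it is positive semidefinite, preserves nonnegativity, and multiplies expectations by $1-\delta$.

Write $h=h_1+h_2$, where $h_1=\min(h,1/\delta)$. Then $-1\le h_1\le1/\delta$ and $h_2\ge0$, and $h_1=1/\delta$ wherever $h_2>0$. Hence
$$
{\rm E}(h_1Kh_1)\ge\delta\,{\rm E}h_1^2,\qquad{\rm E}(h_1Kh_2)\ge\delta\,{\rm E}(h_1h_2)-(1-\delta){\rm E}h_2=\delta\,{\rm E}h_2 .
$$
On the other hand, with $\chi(t)=\min(t,1)^2+2(t-1)_+$,
$$
h_1k=h_1\min(k,1)+h_1(k-1)_+\le\frac\delta2h_1^2+\frac{\chi(k)}{2\delta}.
$$
Together these give ${\rm E}(h_1^2+2h_2)\le\delta^{-2}{\rm E}\chi(k)$.

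Since $\omega(t)\le t^2$ and $\omega'\le1$, we have $\omega(h)\le h_1^2+h_2$. It remains to check that $\chi\le6\omega$. For $t\le1$, this follows from $t^2=(1+\sqrt{1+t})^2\omega(t)$. For $t>1$, we have $6\omega(t)-\chi(t)=(2\sqrt{1+t}-3)^2\ge0$. Thus ${\rm E}\,\omega(h)\le6\delta^{-2}{\rm E}\,\omega(k)$. ∎

*Proof of Corollary 3.* Under the true distribution, ${\rm E}\,\xi(\psi,X_{\rm o})=\int\Phi\,(Tf_\psi-f_\psi)\,d\mu$. By Theorem 5, this vanishes exactly when $f_\psi=f^*$. It is continuous in the parameter, so its norm is bounded away from zero on each false model. The law of large numbers, in the separable Banach space of continuous Hilbert-valued functions on the parameter space, shows that $D_n$ converges uniformly to this norm. The criterion of every false model is therefore of order $n$.

At a true parameter of $M_{\rm opt}$, the summands of $D_n$ are independent, centered, and bounded by $2$ in norm. So ${\rm E}(nD_n^2)\le4$, and the criterion of $M_{\rm opt}$ is at most $p_n(M_{\rm opt})+O_{\rm P}(1)$. The criterion of any other true model $M$ is at least $p_n(M)$. Hence $M_{\rm opt}$ is selected w.p.$\to1$. ∎
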